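# Entropy-Constrained Evaluation: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Celis, Kumar, Mehrotra, and Vishnoi model a biased evaluation as the density that minimizes an expected loss subject to a lower bound on its entropy. Their main theorem asserts that this density exists, is unique, has Gibbs form, and meets the bound exactly. We replace their duality argument by Gibbs' inequality and the intermediate value theorem. We also show that the theorem is false as printed: an explicit instance satisfies all of its hypotheses and has no optimal solution. We identify the missing hypothesis and prove it necessary, so our proof gives the full conclusion on every instance for which that conclusion is true. The missing hypothesis holds automatically for the squared, absolute, linear, and log-ratio losses.

## 1 Introduction

Evaluations in hiring and admissions can produce different score distributions for groups of equal ability. Celis, Kumar, Mehrotra, and Vishnoi [4] explain this with an optimization problem, in which the observed scores minimize a risk-averse loss among densities of entropy at least $\tau$. Their analysis rests on a characterization of the minimizer [4, Theorem 6.1].

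The proof of that characterization takes about nine pages. It obtains strong duality from a separating hyperplane, and then proves that the optimal multiplier is positive by estimating entropy on intervals of doubly exponential length, separately for two types of loss. We ask how much of this is needed.

**Related work.** Gibbs densities are the classical solutions of maximum-entropy problems [8]. Certifying a given Gibbs density by the nonnegativity of relative entropy is a textbook argument [5, Section 12.1]. That argument assumes that some Gibbs density meets the constraint, which is the main difficulty here.

The closest work is by Breuer and Csiszár [2, 3], who minimize an expectation over a relative-entropy ball by solving a scalar equation within an exponential family. We follow the same plan. Our additional hypothesis is the counterpart of condition (iii) in [3, Section 4]. Our nonexistence result is the counterpart of [3, Proposition 3], whose proof also truncates and mixes densities. Their theory covers bounded domains, through the uniform reference measure. It does not directly cover unbounded domains, because even its general form [3, 6] requires the constraint functional to attain a minimum over densities.

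The mechanism behind our counterexample is also known, as non-steepness of exponential families [1] and as entropy loss [7]. We know of no other proof of the theorem in [4], and of no earlier report that it needs correction.

**Our contributions.** We give a self-contained proof of the characterization from three short lemmas (Sections 4.2–4.4). It uses no separation theorem, convex conjugate, or differentiation of the partition function. The dual statement then follows by direct verification (Section 4.5).

The printed statement cannot be proved, since it has a counterexample (Section 5.1). We therefore add one hypothesis, and show that no optimal solution exists when it fails (Section 4.6). The Gaussian, Pareto, and exponential instances of [4] all satisfy it (Section 5.2).

## 2 Model

An instance consists of a closed interval $\Omega\subseteq\mathbb R$, possibly unbounded, a density $f_{\mathcal D}$ of true utilities on $\Omega$, a loss $\ell:\Omega\times\Omega\to\mathbb R$, and parameters $\alpha\ge1$ and $\tau\in\mathbb R$. The risk-averse loss of estimating $v$ by $x$ is
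$$
\ell_\alpha(x,v):=\begin{cases}\alpha\,\ell(x,v)&\text{if }x\ge v,\\ \ell(x,v)&\text{if }x<v.\end{cases}
$$
Unmarked integrals are over $\Omega$ with respect to Lebesgue measure, and densities that agree almost everywhere are identified. The problem is to choose a density $f$ on $\Omega$ to
$$
\begin{aligned}
\text{minimize}\quad&\mathrm{Err}(f):=\int\Big[\int\ell_\alpha(x,v)f(x)\,dx\Big]f_{\mathcal D}(v)\,dv\\
\text{subject to}\quad&\mathrm{Ent}(f):=-\int f\ln f\ \ge\ \tau .
\end{aligned}\tag{OptProg}
$$
A density is *feasible* if its entropy is defined, possibly as $+\infty$, and is at least $\tau$. The expected loss of the estimate $x$ is
$$
I(x):=\int\ell_\alpha(x,v)f_{\mathcal D}(v)\,dv .
$$

## 3 Theoretical results

The *Gibbs density* at temperature $\gamma>0$ is the density proportional to $e^{-I/\gamma}$, when this function is integrable.

**Theorem 3.1 (Informal version of Theorem 4.1).** *Under the assumptions of [4], (OptProg) has a unique solution, which is a Gibbs density of entropy $\tau$, with one exception. If there is a hottest Gibbs density and its entropy is below $\tau$, then (OptProg) has no optimal solution.*

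The positive statement is proved in three steps.

1. Logarithmic growth of the loss makes $e^{-I/\gamma}$ integrable for small $\gamma$ (Lemma 4.2).
2. Each temperature gives a lower bound on the error of every feasible density. A Gibbs density of entropy $\tau$ is the only feasible density attaining its own bound (Lemma 4.3).
3. Very cold Gibbs densities have error below one of these bounds, so they are infeasible. Outside the exceptional case, some hotter one is feasible. One in between has entropy exactly $\tau$ (Lemma 4.4).

The temperature is found within $(0,\infty)$, so positivity of the multiplier needs no separate proof.

## 4 Characterization of the optimal solution

### 4.1 Assumptions and formal statement

The following are the assumptions of [4, Section 6.1].

- **A0 (Strict feasibility).** The length $|\Omega|$ exceeds $e^\tau$.
- **A1 (Monotonicity).** The loss is continuous, $\ell(v,v)=0$, and it has one of two types. For TypeP, $\ell(x,v)$ strictly increases as $x$ moves away from $v$ in either direction. For TypeN, $\ell(x,v)$ strictly increases with $x$.
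- **A2 (Growth).** There are a constant $C$ and numbers $\theta_x$ such that
$$|\ell(x_2,v)-\ell(x_1,v)|\ge\ln|x_2-x_1|-\theta_{x_1}$$
whenever $|x_2-x_1|\ge C$ and $v$ is not strictly between $x_1$ and $x_2$.
- **A3 (Integrability).** $\int|\ell(x,v)|f_{\mathcal D}(v)\,dv<\infty$ for every $x\in\Omega$.
- **A4 (Mean and half-radius).** $f_{\mathcal D}$ has a finite mean, and some bounded interval centered there carries at least half of its mass.
- **A5 (Unique minimum).** $I$ has a unique minimizer $x^\star$, and $\inf_{|x-x^\star|>\delta}I(x)>I(x^\star)$ for every $\delta>0$.

In [4], A1 is written with the arguments of $\ell$ transposed. The examples and proofs there use monotonicity in the estimate, as above. We will not need A4 or the second clause of A5.

Shift the expected loss by setting $J:=I-I(x^\star)\ge0$, and write $E(f):=\int Jf\in[0,\infty]$. Define
$$
Z(\gamma):=\int e^{-J/\gamma},\qquad
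\Gamma:=\{\gamma>0:Z(\gamma)<\infty\},\qquad
f_\gamma:=\frac{e^{-J/\gamma}}{Z(\gamma)}\quad(\gamma\in\Gamma).
$$
Since $-\ln f_\gamma=\ln Z(\gamma)+J/\gamma$, the entropy of $f_\gamma$ is
$$
h(\gamma):=\mathrm{Ent}(f_\gamma)=\ln Z(\gamma)+\frac{E(f_\gamma)}{\gamma}\ \in(-\infty,\infty].\tag{1}
$$
The missing hypothesis is the following.

- **A6 (Feasibility at the highest temperature).** If $\Gamma$ has a largest element $\gamma_c$, then $h(\gamma_c)\ge\tau$.

**Theorem 4.1 (Characterization of the optimal density).** *Suppose that A0–A5 hold.*

*(a) If A6 holds, then (OptProg) has a unique optimal solution $f^\star$. It satisfies*
$$
f^\star(x)\propto\exp\big(-I(x)/\gamma^\star\big)\qquad\text{and}\qquad\mathrm{Ent}(f^\star)=\tau,
$$
*where $\gamma^\star>0$ is the unique Lagrange multiplier of the entropy constraint.*

*(b) If A6 fails, then (OptProg) has no optimal solution.*

The conclusion of (a) contains the entire conclusion of [4, Theorem 6.1]. We assume A0–A5 for the rest of this section.

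### 4.2 Properties of the expected loss

**Lemma 4.2 (Continuity and growth of $I$).** *The function $I$ is continuous, $\mathrm{Err}(f)=I(x^\star)+E(f)$ for every density $f$, and $\Gamma$ is nonempty.*

*Proof.* The loss $\ell_\alpha$ is continuous because $\ell$ is continuous and vanishes on the diagonal. For $x\in[a,b]\subseteq\Omega$, A1 gives $|\ell_\alpha(x,v)|\le\alpha(|\ell(a,v)|+|\ell(b,v)|)$. So $I$ is continuous by A3 and dominated convergence.

For a TypeN loss, each $\ell_\alpha(\cdot,v)$ is strictly increasing. Hence so is $I$, and $x^\star=\min\Omega$. A TypeP loss is nonnegative. In both cases,
$$
\ell_\alpha(x,v)\ge-|\ell_\alpha(x^\star,v)|\qquad\text{for all }x,v\in\Omega.\tag{2}
$$
The right side is integrable against $f_{\mathcal D}$, so Tonelli's theorem gives $\mathrm{Err}(f)=\int If=I(x^\star)+E(f)$.

If $\Omega$ is bounded, then $\Gamma=(0,\infty)$. Otherwise, let $m$ be a median of $f_{\mathcal D}$ and take $x\in\Omega$ with $|x|$ large. For TypeN this forces $x>m$. The points $v$ on the opposite side of $m$ from $x$ carry mass $1/2$. At each of them, A1 gives $\ell(x,v)\ge\ell(m,v)\ge0$, and so A2 gives
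$$
\ell_\alpha(x,v)\ge\ell(x,v)-\ell(m,v)\ge\ln|x-m|-\theta_m .
$$
Using (2) at the other points $v$, we get $J(x)\ge\frac12\ln|x|-O(1)$. Thus $e^{-4J}$ is bounded by $1$ and is $O(x^{-2})$, so $1/4\in\Gamma$. ∎

It therefore suffices to minimize $E$.

### 4.3 Optimality and uniqueness

For $\gamma\in\Gamma$, let $D(\gamma):=\gamma\,(\tau-\ln Z(\gamma))$.

**Lemma 4.3 (Gibbs bound).** *If $\gamma\in\Gamma$ and $f$ is feasible, then $E(f)\ge D(\gamma)$. Equality holds if and only if $f=f_\gamma$ and $\mathrm{Ent}(f)=\tau$.*

*Proof.* If $f=f_\gamma$ has entropy $\tau$, then equality is (1). For the remaining claims we may assume $E(f)<\infty$.

Gibbs' inequality, a consequence of $\ln t\le t-1$, states that $\mathrm{KL}(f\|f_\gamma):=\int f\ln(f/f_\gamma)$ lies in $[0,\infty]$ and vanishes only when $f=f_\gamma$. Hence
$$
\tau\le\mathrm{Ent}(f)=\ln Z(\gamma)+\frac{E(f)}{\gamma}-\mathrm{KL}(f\|f_\gamma)\le\ln Z(\gamma)+\frac{E(f)}{\gamma}.
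$$
This rearranges to $E(f)\ge D(\gamma)$, and equality forces both displayed inequalities to be tight. ∎

### 4.4 Existence of the temperature

**Lemma 4.4 (Matching the entropy).** *If A6 holds, then $h(\gamma^\star)=\tau$ for some $\gamma^\star\in\Gamma$.*

*Proof.* Since $Z$ is nondecreasing, the nonempty set $\Gamma$ is an interval with left endpoint $0$. By the intermediate value theorem, the following three facts suffice.

*The map $h:\Gamma\to(-\infty,\infty]$ is continuous.* By (1), $h=\ln Z+M/(\gamma Z)$, where $M(\gamma):=\int Je^{-J/\gamma}$. For $\gamma<\gamma'$, the function $Je^{-J/\gamma}$ is at most a constant times $e^{-J/\gamma'}$. So $M$ is finite on $\Gamma$, except possibly at a largest element. The integrands of $Z$ and $M$ are nondecreasing and continuous in $\gamma$, so monotone convergence gives continuity.

*Somewhere $h<\tau$.* Since $J>0$ away from $x^\star$, we have $Z(\gamma)\downarrow0$ as $\gamma\downarrow0$. Fix $s\in\Gamma$ with $Z(s)<e^\tau$, so that $\eta:=D(s)>0$. For small $\gamma$, both sides of the identity
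$$
e^{\eta/\gamma}Z(\gamma)\big(E(f_\gamma)-\eta\big)=\int(J-\eta)\,e^{-(J-\eta)/\gamma}
$$
are finite. As $\gamma\downarrow0$, the integrand decreases pointwise, to $-\infty$ on $\{J<\eta\}$ and to $0$ elsewhere. This set has positive measure, because $J$ is continuous and $J(x^\star)=0$. By monotone convergence the integral tends to $-\infty$. Thus $E(f_\gamma)<D(s)$ for small $\gamma$, and Lemma 4.3 shows that $f_\gamma$ is infeasible. That is, $h(\gamma)<\tau$.

*Somewhere $h\ge\tau$.* If $\Gamma$ has a largest element, this is A6. Otherwise let $\gamma\uparrow\sup\Gamma$. By monotone convergence, $Z(\gamma)$ tends to $|\Omega|$ if $\sup\Gamma=\infty$, and to $Z(\sup\Gamma)=\infty$ if $\sup\Gamma<\infty$. In either case A0 and (1) eventually give $h(\gamma)\ge\ln Z(\gamma)>\tau$. ∎

By Lemma 4.3 at $\gamma=\gamma^\star$, the density $f^\star:=f_{\gamma^\star}$ is the unique optimal solution. To finish Theorem 4.1(a), it remains only to identify $\gamma^\star$ as the multiplier.

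### 4.5 The optimal dual variable

For $\gamma\ge0$ and $\phi\in\mathbb R$, the Lagrangian and the dual function are
$$
L(f,\gamma,\phi):=\int If+\gamma\big(\tau-\mathrm{Ent}(f)\big)+\phi\Big(\int f-1\Big),\qquad g(\gamma,\phi):=\inf_fL(f,\gamma,\phi).
$$
Here $f$ ranges over nonnegative functions for which the three integrals are finite. A *Lagrange multiplier* of the entropy constraint is the first coordinate of a maximizer of $g$.

Both constraints are tight at $f^\star$, so for all $(\gamma,\phi)$,
$$
g(\gamma,\phi)\le L(f^\star,\gamma,\phi)=\mathrm{Err}(f^\star).\tag{3}
$$
As $f^\star\propto e^{-I/\gamma^\star}$, there is a constant $\phi^\star$ with $I+\gamma^\star(1+\ln f^\star)+\phi^\star=0$. For each $x$, the value $f^\star(x)$ therefore minimizes the convex function $t\mapsto(I(x)+\phi^\star)t+\gamma^\star t\ln t$ on $[0,\infty)$. Integrating shows that (3) is an equality at $(\gamma^\star,\phi^\star)$. So this pair maximizes $g$, with no duality gap.

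Conversely, let $(\gamma,\phi)$ maximize $g$. Then (3) is an equality, so $f^\star$ minimizes $L(\cdot,\gamma,\phi)$. For any measurable $A\subseteq\Omega$, differentiating along $(1+t\mathbf 1_A)f^\star$ at $t=0$ gives
$$
\int_A\big(I+\gamma(1+\ln f^\star)+\phi\big)f^\star=0 .
$$
Hence $(1-\gamma/\gamma^\star)I$ is constant almost everywhere. Since $I$ is continuous and nonconstant, $\gamma=\gamma^\star$. This proves Theorem 4.1(a). ∎

### 4.6 Necessity of the additional assumption

*Proof of Theorem 4.1(b).* Suppose $\gamma_c=\max\Gamma$ and $\tau_c:=h(\gamma_c)<\tau$. Then $f_{\gamma_c}$ is infeasible, so Lemma 4.3 gives $E(f)>D(\gamma_c)$ for every feasible $f$. We show that feasible densities approach this bound.

Fix $\gamma>\gamma_c$. For large $n$, let $q_n$ be the density proportional to $e^{-J/\gamma}$ on $\Omega\cap[-n,n]$, with normalizing constant $Z_n$. Its entropy is the finite number $h_n=\ln Z_n+E(q_n)/\gamma$. Since $Z_n\to Z(\gamma)=\infty$, we have $h_n\to\infty$, and $E(q_n)\le\gamma h_n$ for large $n$. Once $h_n>\tau$, set
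$$
\varepsilon_n:=\frac{\tau-\tau_c}{h_n-\tau_c}\in(0,1),\qquad p_n:=(1-\varepsilon_n)f_{\gamma_c}+\varepsilon_nq_n .
$$
Concavity of $-t\ln t$ gives $\mathrm{Ent}(p_n)\ge(1-\varepsilon_n)\tau_c+\varepsilon_nh_n=\tau$, so $p_n$ is feasible. Since $\varepsilon_nh_n\to\tau-\tau_c$, we obtain, using (1),
$$
\limsup_{n\to\infty}E(p_n)\le E(f_{\gamma_c})+\gamma(\tau-\tau_c)=D(\gamma_c)+(\gamma-\gamma_c)(\tau-\tau_c).
$$
Letting $\gamma\downarrow\gamma_c$ shows that the infimum of $E$ over feasible densities is $D(\gamma_c)$, which is not attained. ∎

## 5 Specific examples

### 5.1 An instance with no optimal solution

**Theorem 5.1 (A0–A5 are not sufficient).** *Let $u(x):=\ln x+3\ln(1+\ln x)$. The instance*
$$
\Omega=[1,\infty),\qquad f_{\mathcal D}(v)=2v^{-3},\qquad \ell(x,v)=u(x)-u(v),\qquad \alpha=1,\qquad \tau=2
$$
*satisfies A0–A5 and has no optimal solution.*

*Proof.* We first check the assumptions.

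- A0 holds because $\Omega$ is unbounded, and A1 holds with a TypeN loss.
- For A2, take $C=1$ and $\theta_x=\ln x$. If $x_2>x_1$, then $u(x_2)-u(x_1)\ge\ln x_2-\ln x_1\ge\ln(x_2-x_1)-\ln x_1$. If $x_2<x_1$, the required lower bound is negative.
- A3 follows from $0\le u(v)\le4\ln v$.
- For A4, the mean is $2$ and $[1,3]$ has mass $8/9$.
- A5 holds with $x^\star=1$, since $I$ differs by a constant from the strictly increasing function $u$.

As $u(1)=0$, we have $J=u$. Substituting $t=\ln x$ gives
$$
Z(\gamma)=\int_0^\infty e^{(1-1/\gamma)t}(1+t)^{-3/\gamma}\,dt .
$$
Thus $\Gamma=(0,1]$ and $Z(1)=1/2$. Under $f_1$, the variable $t$ has density $2(1+t)^{-3}$, so $t$ has mean $1$ and $\ln(1+t)$ has mean $1/2$. By (1),
$$
h(1)=-\ln2+1+\tfrac32<2=\tau .
$$
So A6 fails, and Theorem 4.1(b) applies. ∎

**Remark.** The gap in [4] is the last step of the proof of Theorem 6.16. A minimizer of the Lagrangian is declared optimal there without a check that it is feasible. In the instance above, strong duality holds with the positive multiplier $\gamma=1$, but the minimizer $f_1$ violates the entropy constraint.

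### 5.2 Standard loss functions

**Corollary 5.2 (Instances needing no additional assumption).** *Under A0–A5, the conclusion of Theorem 4.1(a) holds if $\Omega$ is bounded. It also holds if $\Omega$ is unbounded and, as $|x|\to\infty$ in $\Omega$, either*

*(i) $I(x)/\ln|x|\to\infty$, or*

*(ii) $I(x)=c\ln|x|+O(1)$ for some $c>0$.*

*Proof.* For bounded $\Omega$ and in case (i), $\Gamma=(0,\infty)$. In case (ii), $\Gamma=(0,c)$. Neither set has a largest element, so A6 holds. ∎

**Squared, absolute, and linear losses.** The losses $(x-v)^2$, $|x-v|$, and $x-v$ satisfy A2 with $C=1$ and the stronger lower bound $|x_2-x_1|$. The median argument of Lemma 4.2 then gives $I(x)\ge|x|/2-O(1)$, so (i) applies. This covers the Gaussian and exponential instances of [4].

**Log-ratio loss.** For $\ell(x,v)=\ln(x/v)$ on $[1,\infty)$, we have $|\ell_\alpha(x,v)-\alpha\ln x|\le\alpha\ln v$. The right side is integrable against $f_{\mathcal D}$ by A3 at $x=1$. So (ii) applies with $c=\alpha$, which covers the Pareto instances of [4].

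## 6 Conclusion, limitations, and future work

The characterization in [4] follows from one growth estimate, Gibbs' inequality, and the intermediate value theorem. Under A0–A5, its conclusion is true exactly when A6 holds.

A limitation is that A6 concerns the partition function rather than the loss itself. Corollary 5.2 settles it for the standard losses, but for other losses of logarithmic growth it can depend on lower-order terms and on $\tau$. Only Lemma 4.2 uses the order of the real line, so an analogue of that lemma would extend the theorem to evaluations in several correlated dimensions.

## References

[1] O. Barndorff-Nielsen. *Information and Exponential Families in Statistical Theory.* Wiley, 1978.

[2] T. Breuer and I. Csiszár. Systematic stress tests with entropic plausibility constraints. *Journal of Banking & Finance*, 37, 2013. Cited as summarized in [3, Section 4].

[3] T. Breuer and I. Csiszár. Measuring distribution model risk. *Mathematical Finance*, 26, 2016. Numbering follows arXiv:1301.4832.

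[4] L. E. Celis, A. Kumar, A. Mehrotra, and N. K. Vishnoi. Bias in evaluation processes: An optimization-based model. arXiv:2310.17489, 2023.

[5] T. M. Cover and J. A. Thomas. *Elements of Information Theory.* Second edition, Wiley, 2006.

[6] I. Csiszár and T. Breuer. Almost worst case distributions in multiple priors models. arXiv:1506.01619, 2015.

[7] P. Harremoës and F. Topsøe. Maximum entropy fundamentals. *Entropy*, 3, 2001.

[8] E. T. Jaynes. Information theory and statistical mechanics. *Physical Review*, 106, 1957.
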